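# Menu Continuous Poker: The Worst-Case Cost of Limited Bet Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spears's Limit Continuous Poker shows what a minimum and a maximum bet cost when both hands are uniform. We ask what an arbitrary menu of bet sizes can cost when it must be chosen before the hand distributions are known. We study two-player poker with independent hands of fixed strength, no ties, bets measured as fractions of the pot, and no stack limit. There are finitely many turns, which may include raises and several rounds.

Give the size $s$ the angle $\frac12\arcsin\frac{s}{1+s}$, and let $\Delta$ be the length of the longest interval of angles that the menu skips. For a player with one turn to bet, the worst-case loss relative to no-limit betting is exactly $\sin^2\Delta$ of the initial pot. The unique best menu of $n$ sizes therefore has pot odds $\sin\frac{k\pi}{2(n+1)}$, for $k=1,\dots,n$. For a player who uses one menu on $d$ turns, the worst-case loss lies between $1-\cos^d\Delta$ and $1-\cos^{2d}\Delta$. For each fixed $d$, the same sine menu is asymptotically optimal, with loss asymptotic to $d\pi^2/(16n^2)$.

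## 1 Introduction

No-limit poker offers a continuum of bet sizes, but players and programs usually work with a short list, such as half the pot, the pot, and twice the pot. One list has to serve in many situations, with very different distributions of hands.

In this paper we ask how much such a list can cost, and which list is safest. The question comes from a formula of Spears [12], in which the sizes below a minimum bet and those above a maximum bet affect the value in the same way. This suggests treating both as *gaps* in a menu and pricing each gap by its width. We find the notion of width that gives the exact worst-case price.

### 1.1 Related Work and Background

Continuous poker with one bet size was solved by von Neumann [13], and with unrestricted sizes by Newman [10]. Karlin and Restrepo [7] allowed several sizes in a related model. Our work draws on two later lines of research.

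#### 1.1.1 Limit Continuous Poker (LCP)

In LCP the pot is $1$ and the hands are independent and uniform on $[0,1]$. The first player checks or bets an amount in $[L,U]$, and the second calls or folds. Spears [12] shows that the first player's net gain is

$$V_{LCP}=\frac{1-(r^3+t^3)}{14-2(r^3+t^3)},\qquad r=\frac{L}{1+L},\quad t=\frac1{1+U}.$$

In particular, the limits $(L,U)$ and $(1/U,1/L)$ are worth the same.

#### 1.1.2 Action Abstraction

Hawkin, Holte and Szafron [6] and Brown and Sandholm [1] tune bet sizes numerically for a given game. Kroer and Sandholm [8, 9] bound the error of abstractions in general extensive-form games. For Lipschitz payoffs on bounded action intervals, their discretization bounds are linear in the mesh. Ganzfried and Sandholm [5] answer an unlisted bet by randomizing between the neighboring listed sizes. We use that idea with different weights. To our knowledge, neither the exact worst-case loss of a menu nor a minimax menu has been determined before.

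Two other ingredients are standard. A bet of size $s$ is balanced by $s/(1+s)$ bluffs per value bet and by a calling frequency of $1/(1+s)$; see Chen and Ankenman [2]. Our extremal examples adapt the endgames of [2] and of Ferguson and Ferguson [4], in which one player holds either a strong hand or nothing.

### 1.2 Our Contributions

All results concern the game of Definition 3.1. It has independent hands of fixed strength, no ties, no stack limit, and finitely many turns.

- **Worst-Case Loss:** We find the exact loss of every menu for a player with one turn, and determine it within a factor of two for $d$ turns (Theorem 5.1).
- **Optimal Menus:** We find the unique minimax menu of $n$ sizes for one turn. It is asymptotically minimax, including the leading constant, for every fixed number of turns (Theorem 6.1).
- **Transfer of Strategies:** We convert a strategy for finite menus into one for other menus, with an error bound that holds against each opposing hand (Theorem 4.3).
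- **Comparison with LCP:** We explain $r^3+t^3$ as a sum over gaps, and show that the symmetry of LCP fails for the worst-case loss (Section 7).

### 1.3 Outline

Section 2 fixes conventions and Section 3 defines the game. Section 4 develops the method. Sections 5 and 6 state the main results, and Section 7 compares them with LCP. Section 8 discusses consequences and limitations. The longer proofs are in the appendices.

## 2 Preliminaries and Conventions

### 2.1 Game-Theoretic Concepts

The players are I (he) and II (she). A *plan* prescribes an action after every public history. A *strategy* chooses a plan measurably from the player's hand and a private random number. A game has *value* $W$ if, for every $\varepsilon>0$, Player I can guarantee $W-\varepsilon$ and Player II can hold him to $W+\varepsilon$.

### 2.2 Conventions

**Payoffs.** The initial pot is $1$ and the antes are sunk, so the two payoffs sum to $1$. The net gain used in [12] is $V=W-\frac12$. When we analyze play from a later turn, we again treat earlier bets as sunk and rescale the pot to $1$.

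**Bet Sizes.** A size $s$ is a fraction of the current pot, and its *pot odds* are $s/(1+s)$. A called bet multiplies the pot by $P_s=1+2s$. We put $g(u)=2u/(1+u)$, so that

$$g(P_s)=\frac{P_s}{1+s},\qquad g(1/P_s)=\frac1{1+s}. \tag{1}$$

We write $u^+=\max(u,0)$.

## 3 Menu Continuous Poker (MCP)

A *menu* is a closed set $S\subseteq[0,\infty)$ containing $0$. It *has $n$ sizes* if it has $n$ positive elements.

**Definition 3.1 (MCP).** The players receive independent private hands $X\sim\mu$ and $Y\sim\nu$ in $[0,1]$, where $\mathbb P(X=Y)=0$. There are turns $1,\dots,N$. Turn $i$ has an owner, a menu $M_i$, and a target $\tau(i)\in\{i+1,\dots,N+1\}$. Play starts at turn $1$.

- At turn $i$ the owner publicly chooses $s\in M_i$.
- If $s=0$, the owner *passes*, and play moves to $\tau(i)$.
- If $s>0$, the owner bets $s$ times the pot. The opponent either folds and gives up the pot, or calls, after which play moves to $i+1$.
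- At $N+1$ there is a showdown, and the higher hand takes the pot.

For each $i$ we require that either $\tau(i)=i+1$, or turn $i+1$ belongs to the other player and $\tau(i+1)=\tau(i)$.

A raise is a call followed by a bet. An ordinary betting round, capped at a fixed number of turns, has alternating owners. A pass on its first turn hands over the move, and any later pass ends the round. Any finite sequence of such rounds is an MCP game. LCP is the case of uniform hands and a single turn with menu $\{0\}\cup[L,U]$.

Let $G[S]$ be the game $G$ with every menu of Player I replaced by $S$. All these games have values (Appendix A.2).

**Definition 3.2 (Loss).** For menus $S\subseteq T$, put

$$R_d(S\mid T)=\sup_G\big(W(G[T])-W(G[S])\big),$$

where $G$ ranges over all MCP games in which Player I owns at most $d$ turns. We write $R_d(S)$ when $T=[0,\infty)$.

The hand distributions and Player II's turns and menus are all chosen adversarially. Both players know them when they play.

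**Definition 3.3 (Gaps).** A *gap* of $S$ is a component $(a,b)$ of $[0,\infty)\setminus S$, possibly with $b=\infty$. Its *width* is $\theta(b)-\theta(a)$, where

$$\theta(s)=\frac12\arcsin\frac{s}{1+s}=\arctan\sqrt{P_s}-\frac\pi4,\qquad \theta(\infty)=\frac\pi4 .$$

Let $\Delta(S)$ be the largest width of a gap of $S$, and let $\Delta(S\mid T)$ be the largest width of a gap that meets $T$. Each is $0$ if there is no such gap.

## 4 Transferring Strategies Between Menus

Rounding a bet changes the odds offered to the opponent, and she can exploit the change. We prevent this by changing the number of bluffs along with the size.

### 4.1 Ranges

A *range* is a finite measure $\rho$ on $[0,1]$, with mass $|\rho|$. For $w\le|\rho|$, its *top part* $\rho^{[w]}$ is the subrange of mass $w$ made of its strongest hands, with an atom split if necessary.

**Definition 4.1.** A range $\rho$ *secures* a bounded function $\Psi$ from turn $i$ if Player I has a strategy from that turn, using finitely many bet sizes, with the following property. For every hand $y$ and every plan of Player II, his expected payoff integrated against $\rho$ is at least $\Psi(y)$. Here ties count against him. The range *concedes* $\Phi$ if it secures $|\rho|-\Phi$.

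Either player gets at least $0$ by always passing and folding. Hence every secured function is at most $|\rho|$, and every conceded function is nonnegative. The definition and the rules below also apply with the players exchanged.

**Lemma 4.1.**

**(a) Mixing.** If finitely many ranges $\rho_j$ secure $\Psi_j$ and $\lambda_j\ge0$, then every $\rho\ge\sum\lambda_j\rho_j$ secures $\sum\lambda_j\Psi_j$.

**(b) Imitation.** If $\rho'$ secures $\Psi$, so does every range of equal mass that stochastically dominates it. When $\rho'\le\rho$, this includes $\rho^{[|\rho'|]}$.

**(c) Passing.** If I owns turn $i$, whatever a range secures from $i+1$ it also secures from $i$. If II owns turn $i$, whatever it secures from $i$ it also secures from $i+1$.

**(d) Betting.** Suppose I owns turn $i$, $s\in M_i$, and $\rho'$ concedes $\Phi$ from $i+1$. Then every $\rho\ge\rho'$ with $|\rho|=g(P_s)|\rho'|$ concedes $P_s\Phi$ from $i$.

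**(e) Calling.** Suppose II bets $s>0$ at turn $i$, and $\rho'$ concedes $\Phi$ from $i+1$. Then every $\rho\ge\rho'$ with $|\rho'|=g(1/P_s)|\rho|$ concedes $P_s\Phi$ against this bet.

**Proof.** (a) Hand $x$ follows the $j$th strategy with probability $\lambda_j\frac{d\rho_j}{d\rho}(x)$, and otherwise passes and folds.

(b) Couple the two ranges by quantiles, and let each hand play as its weaker partner would.

(c) If $\tau(i)=i+1$, both statements follow by considering a pass at $i$. Otherwise, a pass at either $i$ or $i+1$ leads to $\tau(i)$. Whatever is secured from II's turn is secured from $\tau(i)$, since she may pass. It is then secured from I's turn, since he may pass.

(d) The case $s=0$ is (c). Otherwise, bet $s$ with all of $\rho$. A fold gives I the payoff $|\rho|$. By (a) and (1), a call gives him at least $P_s(|\rho'|-\Phi)-s|\rho|=|\rho|-P_s\Phi$.

(e) Calling with $\rho'$ gives him at least $P_s(|\rho'|-\Phi)-s|\rho'|=|\rho|-P_s\Phi$. $\square$

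### 4.2 Rounding a Size

The angle $\theta$ arises from the chords of the concave function $g$. For $0<u<v$, the line through $(u,g(u))$ and $(v,g(v))$ is

$$\ell(w)=\frac{2(w+uv)}{(1+u)(1+v)}.$$

For $w>0$, the AM–GM inequality gives

$$\frac{\ell(w)}{g(w)}=\frac{(1+w)(1+uv/w)}{(1+u)(1+v)}\ \ge\ \frac{(1+\sqrt{uv})^2}{(1+u)(1+v)}=\cos^2\!\big(\arctan\sqrt v-\arctan\sqrt u\big), \tag{2}$$

with equality at $w=\sqrt{uv}$.

**Lemma 4.2.** Let $e\in\{1,-1\}$ and $0\le\delta\le\pi/4$. Suppose $s$ lies in $S$, or in a gap of $S$ of width at most $\delta$. Then there are weights $\lambda_j\ge0$ on at most two sizes $j\in S$, measurable in $s$, such that

$$\sum_j\lambda_j\le1,\qquad \sum_j\lambda_jP_j^{\,e}\le P_s^{\,e},\qquad \sum_j\lambda_j\,g(P_j^{\,e})=g(P_s^{\,e})\cos^2\delta .$$

**Proof.** It suffices to obtain "$\ge$" in the last relation and then scale the weights down. If $s\in S$, take $\lambda_s=1$.

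In a bounded gap $(a,b)$, take the convex weights with $\lambda_aP_a^e+\lambda_bP_b^e=P_s^e$ and apply (2). Both signs give the same width, since $\arctan\sqrt{1/u}=\frac\pi2-\arctan\sqrt u$.

In a gap $(a,\infty)$, the squared cosine of the width is $\kappa=P_a/(1+P_a)$. For $e=1$, take $\lambda_a=1$ and use $g(P_a)=2\kappa\ge\kappa\,g(P_s)$. For $e=-1$, take $\lambda_a=P_a/P_s$ and use $\lambda_a\,g(1/P_a)=2\kappa/P_s\ge\kappa\,g(1/P_s)$. $\square$

### 4.3 The Transfer Theorem

The sign $e=1$ lets Player I replace a size he may no longer use. The sign $e=-1$ lets him answer a size he did not prepare for. Although the pot can grow without bound, the resulting errors stay small relative to the *initial* pot.

**Theorem 4.3.** Let $G$ be an MCP game with finite menus $M_i$, and let $G'$ be the same game with arbitrary menus $M_i'$. Put

$$\delta_i=\begin{cases}\Delta(M_i'\mid M_i)&\text{if I owns turn } i,\\ \Delta(M_i\mid M_i')&\text{if II owns turn } i,\end{cases}\qquad c=\prod_{i=1}^N\cos^2\delta_i .$$

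If $\mu$ secures $\Psi$ in $G$, then it secures $\Psi-(1-c)$ in $G'$.

The proof is in Appendix A.1.

## 5 Worst-Case Loss

We can now price any menu.

**Theorem 5.1.** For every menu $S$,

$$R_1(S)=\sin^2\Delta(S).$$

For every $d\ge1$,

$$1-\cos^{d}\Delta(S)\ \le\ R_d(S)\ \le\ 1-\cos^{2d}\Delta(S).$$

The upper bound is an equality if $S$ has an unbounded gap of width $\Delta(S)$.

More generally, $R_d(S\mid T)\le1-\cos^{2d}\Delta(S\mid T)$ for menus $S\subseteq T$. For $d=1$ this is an equality whenever each gap of $S$ that meets $T$ is contained in $T$.

The upper bounds are proved in Appendix A.2 and the lower bounds in Appendix B.

With one turn, only the widest gap matters. In terms of its endpoints, a bounded gap $(a,b)$ costs

$$\frac{\big(\sqrt{1+2b}-\sqrt{1+2a}\big)^2}{4(1+a)(1+b)},$$

and the gap $(a,\infty)$ costs $\frac1{2(1+a)}$.

## 6 Optimal Menus

The *sine menu* $S_n$ consists of $0$ and the sizes $s_1,\dots,s_n$ given by

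$$\frac{s_k}{1+s_k}=\sin\frac{k\pi}{2(n+1)} .$$

**Theorem 6.1.**

1. Among menus with $n$ sizes, $S_n$ is the unique minimizer of $R_1$.
2. For every $d\ge1$, we have $R_d(S_n)=1-\cos^{2d}\frac{\pi}{4(n+1)}$.
3. For fixed $d$, both $R_d(S_n)$ and the infimum of $R_d$ over menus with $n$ sizes equal
$$\frac{d\pi^2}{16n^2}\big(1+O_d(1/n)\big).$$

**Proof.** A menu with $n$ sizes has $n+1$ gaps, whose widths sum to $\pi/4$. The widths are all equal exactly when the menu is $S_n$. Parts 1 and 2 thus follow from Theorem 5.1. Part 2 gives the stated estimate for $S_n$, and Appendix C proves the matching lower bound for every menu. $\square$

| $n$ | Sizes in $S_n$ (pots, rounded) | $R_1(S_n)$ |
|---|---|---|
| 1 | 2.41 | 14.6% |
| 2 | 1, 6.46 | 6.7% |
| 3 | 0.62, 2.41, 12.1 | 3.8% |
| 5 | 0.35, 1, 2.41, 6.46, 28.3 | 1.7% |

The same menu also suffices as a model of the opponent.

**Corollary 6.2.** Let $G$ be an MCP game with $N$ turns and all menus $[0,\infty)$. Let $G_n$ be the same game with all menus $S_n$. An optimal strategy in $G_n$ can be converted into a strategy in $G$ that bets only sizes in $S_n$ and is within $N\sin^2\frac{\pi}{4(n+1)}$ of optimal.

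**Proof.** By symmetry, consider Player I, who owns $d$ turns. Put $\varepsilon=\sin^2\frac{\pi}{4(n+1)}$. Theorem 5.1 gives $W(G_n)\ge W(G[S_n])\ge W(G)-d\varepsilon$. By Theorem 4.3, transferring the strategy from $G_n$ to $G[S_n]$ costs at most $(N-d)\varepsilon$. $\square$

## 7 Comparison to Limit Continuous Poker

Gaps also determine the value for uniform hands, but there they are measured in pot odds and all of them count.

**Proposition 7.1.** Suppose both hands are uniform and Player I owns the only turn, with menu $S$. Then

$$V=\frac{1-\Sigma}{14-2\Sigma},\qquad \Sigma=\sum_{\text{gaps }(a,b)}\Big(\frac1{1+a}-\frac1{1+b}\Big)^3 .$$

The proof is in Appendix D. The two gaps of LCP have lengths $r$ and $t$ in pot odds, so this recovers the formula of [12]. The symmetry found there exchanges the two lengths. In general, the value is unchanged by any rearrangement of the lengths.

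**Remark (The symmetry fails in the worst case).** Theorem 5.1 gives

$$R_1\big(\{0\}\cup[L,U]\big)=\tfrac12\max\big\{t,\ 1-\sqrt{1-r^2}\big\}.$$

The limits $(\frac12,5)$ and $(\frac15,2)$, which are compared in [12], have equal value for uniform hands. Their worst-case losses are $\frac1{12}$ and $\frac16$.

**Remark (Tuning to uniform hands).** By convexity, the best $n$ sizes for uniform hands have pot odds $k/(n+1)$. The unbounded gap of that menu forces $R_1\ge\frac1{2(n+1)}$, whereas the sine menu loses only $O(n^{-2})$.

## 8 Conclusion

### 8.1 Summary of Key Results

In MCP, the widest angular gap of a menu determines its worst-case loss exactly for one turn, and within a factor of two for any number of turns. Equal spacing in angle is optimal for one turn and asymptotically optimal for each fixed number of turns.

### 8.2 Strategic Insights and Connections to Real Poker

In a game with a single turn, a stack is simply a maximum size $U$. Among menus with $n$ sizes in $[0,U]$ that include $U$, Theorem 5.1 shows that equal angular spacing is best. Its loss relative to $[0,U]$ is $\sin^2(\theta(U)/n)$.

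For example, apart from all-in, the program Libratus opened river betting with the sizes $\frac14,\frac12,1,2,4,8$ [3, Appendix D]. The widest gap of this menu within $[0,8]$ is $(1,2)$. In our model its one-turn loss relative to $[0,8]$ is $(4-\sqrt{15})/12\approx1.06\%$ of the pot. Equal angular spacing gives about $0.83\%$.

### 8.3 Limitations

Our hands do not change between rounds, and our menus do not depend on a remaining stack. Two other assumptions are necessary even for a single turn. Without either one, every menu bounded by some $U$ can lose arbitrarily close to half the pot.

- **No Split Pots:** Suppose I privately holds a winner with probability $\varepsilon$, and otherwise ties. Always betting $1/\varepsilon$ earns him $1$. If his bets are at most $U$, always calling holds him to $\frac12+O_U(\varepsilon)$.
- **Independence:** Up to rescaling, let $X$ be uniform on $\{1,\dots,K\}$. Let $Y=X-\frac12$ with probability $\frac12+\varepsilon$, and $Y=X+\frac12$ otherwise. If I always bets $1/\varepsilon$, only II's top hand profits by calling, so his guarantee tends to $1$ as $K\to\infty$. If his bets are at most $U$, always calling again holds him to $\frac12+O_U(\varepsilon)$.

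### 8.4 Future Directions

For $d\ge2$ we have not determined $R_d(S)$ exactly for every menu, nor the exact minimax menu for finite $n$. It would also be useful to know the worst-case loss when a finite stack limits a sequence of raises.

## Appendix A. Proof of the Upper Bounds

### A.1 Proof of Theorem 4.3

Put $c_i=\prod_{j\ge i}\cos^2\delta_j$, with $c_{N+1}=1$. We prove the following by backward induction on $i$.

**Claim.** *Suppose $\rho$ secures $\Psi$ from turn $i$ in $G$, and $m=\sup\Psi>0$. Then $\rho^{[c_im]}$ concedes $\Phi=m-\Psi$ from turn $i$ in $G'$.*

Note that $|\rho|\ge m$ and $\inf\Phi=0$. Letters (a)–(e) refer to Lemma 4.1. By (b), it suffices to find any subrange of mass $c_im$ that concedes $\Phi$. By scaling and (b), the claim also implies the same statement with any smaller positive factor in place of $c_i$.

**Showdown.** We have $\Psi(y)\le\min\big(m,\rho\{x>y\}\big)=\rho^{[m]}\{x>y\}$, as required.

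**A turn of Player I, when all of $\rho$ takes one action.** If the action is a pass, apply the claim at $\tau(i)$ and use $c_i\le c_{\tau(i)}$.

Suppose the action is a bet $s>0$. Player II may call, so $\rho$ secures $(\Psi+s|\rho|)/P_s$ from $i+1$ in $G$. Since $|\rho|\ge m$, it also secures

$$\frac{\Psi+sm}{P_s}=\frac{m}{g(P_s)}-\frac{\Phi}{P_s}.$$

By induction, a subrange $\rho'$ of mass $c_{i+1}m/g(P_s)$ concedes $\Phi/P_s$ from $i+1$ in $G'$.

Apply Lemma 4.2 to the menu $M_i'$, with $e=1$ and $\delta=\delta_i$. Choose ranges $\rho_j\ge\lambda_j\rho'$ such that

$$|\rho_j|=g(P_j)\lambda_j|\rho'|,\qquad \sum_j\rho_j\le\rho .$$

This is possible because $\sum\lambda_j\rho'\le\rho$, each $g(P_j)\ge1$, and the required total mass is $c_im\le|\rho|$. By (d), $\rho_j$ concedes $\lambda_jP_j\Phi/P_s$ from turn $i$. Since $\sum\lambda_jP_j\le P_s$, rule (a) shows that $\sum\rho_j$ concedes $\Phi$.

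**A turn of Player I, in general.** Fix a strategy securing $\Psi$. For $s\in M_i$, let $\rho_s$ be the part of $\rho$ that chooses $s$. Let $\Psi_s(y)$ be the least payoff of this part against hand $y$, over all plans of II. Each $\Psi_s$ is nonincreasing in $y$. Player II observes $s$ and can respond to each size separately, so $\sum_s\Psi_s\ge\Psi$.

We now divide the mass $m$ among the actions. The vectors $f(y)=(\Psi_s(y)^+)_{s\in M_i}$, together with $0$, form a chain in the coordinatewise order. Its closure is a compact chain, and the coordinates of its largest element $f(0)$ sum to at least $m$. In this closure, take the largest element with sum at most $m$ and the smallest element with sum at least $m$. On the segment joining them, choose a vector $(m_s)$ with sum $m$. Then $0\le m_s\le\Psi_s(0)^+$, and every $f(y)$ is comparable with $(m_s)$.

For $m_s>0$, put $\Phi_s=(m_s-\Psi_s)^+$. We check that

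$$\sum_{m_s>0}\Phi_s\le\Phi . \tag{3}$$

If $f(y)\ge(m_s)$, the left side vanishes at $y$. If $f(y)\le(m_s)$, then $\Psi_s(y)\le m_s$ for every $s$. The left side is then at most $\sum_{s\in M_i}(m_s-\Psi_s(y))\le m-\Psi(y)$.

For $m_s>0$, the range $\rho_s$ takes a single action and secures $\min(\Psi_s,m_s)=m_s-\Phi_s$, whose supremum is $m_s$. By the previous case, it has a subrange of mass $c_im_s$ that concedes $\Phi_s$ in $G'$. Add these subranges and use (3).

**A turn of Player II.** Put $\bar\rho=\rho^{[c_im]}$. In $G$ she may pass, so $\rho$ secures $\Psi$ from $\tau(i)$. By induction, $\bar\rho$ concedes $\Phi$ after a pass in $G'$.

Next we show that, for each $j\in M_i$, the range $\rho$ secures

$$m\,g(1/P_j)-\Phi/P_j \tag{4}$$

from $i+1$ in $G$. For $j=0$ this is (c). For $j>0$, let $C$ be the mass with which the given strategy calls. The calling range secures $(\Psi+jC)/P_j$ from $i+1$. This function cannot exceed $C$, so $m+jC\le P_jC$, that is, $C\ge m/(1+j)$. Substituting this bound and using (a) gives (4).

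By induction there are subranges $\rho_j\le\rho$, of mass $c_{i+1}m\,g(1/P_j)$, that concede $\Phi/P_j$ from $i+1$ in $G'$.

Now suppose II bets $s\in M_i'$. Apply Lemma 4.2 to the menu $M_i$, with $e=-1$ and $\delta=\delta_i$. The range $\sum\lambda_j\rho_j$ is a subrange of $\rho$, has mass $g(1/P_s)|\bar\rho|$, and concedes $\Phi/P_s$. By (b), the top part of $\rho$ with this mass also concedes $\Phi/P_s$. That top part is contained in $\bar\rho$. By (e), $\bar\rho$ concedes $\Phi$ against the bet.

These responses are built from finitely many strategies, with weights and quantile couplings measurable in $s$. They therefore form one strategy using finitely many bet sizes. This proves the claim.

Finally, take $\rho=\mu$ and $i=1$. If $\sup\Psi\le0$, passing and folding suffices. Otherwise $0<m\le1$, and by (a) the range $\mu$ secures

$$cm-\Phi=\Psi-(1-c)m\ge\Psi-(1-c).\qquad\square$$

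A call made by rule (e) multiplies the product of pot and range mass by $g(P_s)<2$. Our strategies also use only finitely many sizes of their own. Their payoffs are therefore absolutely integrable against every opposing strategy, and securing $\Psi$ guarantees $\int\Psi\,d\nu$. The same applies to the strategies in Appendices B and C.

### A.2 Values and the Upper Bound in Theorem 5.1

With finite menus there are finitely many plans. Each player's strategies then form a weak\* compact convex set of maps from hands to mixtures of plans. A separately continuous biaffine function on a product of compact convex sets has a saddle point [11], so optimal strategies exist. An optimal strategy of I secures a function $\Psi$ with $\int\Psi\,d\nu=W$.

For general menus, fix $\varepsilon>0$ and cut $[0,\infty)$ into finitely many closed intervals of angular width at most $\varepsilon$. From each bounded interval keep the least and greatest elements of $M_i$, if there are any. From the unbounded interval keep the least. This gives a finite menu $F_i\subseteq M_i$ with $\Delta(F_i\mid M_i)\le\varepsilon$. Let $G_\varepsilon$ be the game with these menus.

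Apply Theorem 4.3 to each player's optimal strategy in $G_\varepsilon$. Each keeps his or her guarantee in $G$ up to $1-\cos^{2N}\varepsilon$. Hence $G$ has the value $\lim_{\varepsilon\to0}W(G_\varepsilon)$.

Now transfer I's optimal strategy from $G[T]_\varepsilon$ to $G[S]$. We have $\delta_i\le\Delta(S\mid T)$ on his turns and $\delta_i\le\varepsilon$ on hers. Letting $\varepsilon\to0$ gives

$$W(G[S])\ge W(G[T])-\big(1-\cos^{2d}\Delta(S\mid T)\big).\qquad\square$$

## Appendix B. Proof of the Lower Bounds in Theorem 5.1

Player I holds the *good hand* $\frac23$ with probability $m$, and otherwise holds *air*, the hand $0$. Player II holds the *nuts* $1$ with probability $z$, and otherwise holds the *bluff catcher* $\frac13$. Call her distribution $\nu_z$, and put $\nu_z=\nu_1$ for $z>1$.

Give I all of the $d$ turns. Fix a size $s$, write $P=P_s$, and set $m=g(P)^{-d}$. At showdown his good hands concede $m$ to the nuts and $0$ to the bluff catcher. Applying (d) $d$ times gives

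$$W(G[T])\ge1-zmP^d\qquad\text{whenever } s\in T. \tag{5}$$

In $G[S]$, let II call each bet $s_k$ with the top fraction $1/(1+s_k)$ of her remaining range. At showdown she has bluff catchers of mass $\big(\prod_k(1+s_k)^{-1}-z\big)^+$, and she concedes nothing to air. By (e),

$$W(G[S])\le m\sup_{s_1,\dots,s_d\in S}\Big(\prod_kg(P_{s_k})-z\prod_kP_{s_k}\Big)^+ . \tag{6}$$

Let $(a,b)$ be a gap of $S$, of width $\delta$.

**Case 1: $b=\infty$.** Take $z=0$. The loss is at least $1-(g(P_a)/g(P))^d$. As $s\to\infty$, this tends to $1-\cos^{2d}\delta$.

**Case 2: $b<\infty$ and $d=1$.** Take $P=\sqrt{P_aP_b}$. Let $\ell$ be the line in (2) with $u=P_a$ and $v=P_b$, and let $z\in(0,\frac12)$ be its slope. By concavity, $g\le\ell$ outside $(P_a,P_b)$. So (6) and the equality case of (2) give

$$W(G[S])\le m\,\ell(0)=m(\ell(P)-zP)=\cos^2\delta-zmP .$$

By (5), the loss is at least $\sin^2\delta$.

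**Case 3: $b<\infty$ and any $d$.** Again take $P=\sqrt{P_aP_b}$. The function $u\mapsto\log g(e^u)$ is concave, and its chord over $[\log P_a,\log P_b]$ has some slope $\gamma\in(0,1)$. The last identity in (2) gives $\sqrt{g(P_a)g(P_b)}=g(P)\cos\delta$. Hence

$$g(P_j)\le g(P)\cos\delta\cdot(P_j/P)^\gamma\qquad(j\in S).$$

Choose $z=\gamma(1+s)^{-d}\cos^d\delta$, so that $zmP^d=\gamma\cos^d\delta$. With $\beta=\prod_k(P_{s_k}/P)$, inequality (6) yields

$$W(G[S])\le\cos^d\delta\cdot\sup_{\beta>0}(\beta^\gamma-\gamma\beta)=(1-\gamma)\cos^d\delta .$$

By (5), the loss is at least $1-\cos^d\delta$.

In each case the size $s$ lies in the gap. Choosing a widest gap, or a widest gap meeting $T$, proves all the lower bounds in Theorem 5.1. $\square$

## Appendix C. Proof of the Sharp Constant

For narrow gaps, Case 3 gives only about half of the upper bound. In that game I can offset a bet that is too large with a later bet that is too small. We remove this advantage by giving II turns between his.

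### C.1 A Bound from Several Gaps

**Proposition C.1.** Let $(a_k,b_k)$, for $1\le k\le d$, be distinct bounded gaps of $S$ in increasing order, with widths $\delta_k$. Define $s_k$, $\zeta_k$ and $\gamma_k$ by

$$P_{s_k}=\sqrt{P_{a_k}P_{b_k}},\qquad \zeta_k=\frac1{2(1+a_k)(1+b_k)},\qquad \gamma_k=(1+s_k)\zeta_k .$$

Then

$$R_d(S)\ge(1-\gamma_1)\Big(1-\prod_{k=1}^d\Big(1-\frac{\sin^2\delta_k}{1-\gamma_k}\Big)\Big). \tag{7}$$

**Proof.** Give I $d$ turns, the first of which opens the game. For $2\le k\le d$, insert before his $k$th turn a block of $r_k$ turns of II with menu $\{0,t_k\}$, where

$$g(P_{t_k})^{r_k}=1+s_k .$$

Such $r_k$ and $t_k$ exist because $g(P_t)$ takes every value in $(1,2)$. Every pass leads to the next turn. Put $A_k=\prod_{j>k}(1+s_j)$. Use the hands of Appendix B, with

$$m=\prod_kg(P_{s_k})^{-1},\qquad z=\gamma_1/A_0 .$$

**Step 1: Without limits, I guarantees $1-\gamma_1$.** He tracks an active range $\mu^{[w]}$, starting from $w=1$. When II bets $t$, he uses (e), which divides $w$ by $1+t$. If she made $j$ bets in the block before his $k$th turn, he chooses $s'\in[0,s_k]$ with

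$$(1+s')\,g(P_{t_k})^j=1+s_k .$$

For $k=1$ he chooses $s'=s_1$. He then uses (d), which divides $w$ by $g(P_{s'})$.

The block and his turn together multiply the product of pot and $w$ by $1+s_k$. This product therefore equals $A_0$ at every showdown. Also, $g(P_s)/(1+s)=1-(s/(1+s))^2$ is decreasing in $s$ and at most $1$. Thus

$$g(P_{s'})(1+t_k)^j\ge g(P_{s'})\,g(P_{t_k})^j\ge g(P_{s_k}).$$

At showdown, then, $w\le m$ and only good hands are active. Applying (d) and (e) backward shows that $\mu$ concedes $A_0$ to the nuts and $0$ to the bluff catcher. He guarantees $1-zA_0=1-\gamma_1$.

**Step 2: An inequality for one turn.** The number $\zeta_k$ is the slope of the chord of $g$ over $[P_{a_k},P_{b_k}]$. By (2), the intercept of this chord is

$$E_k=g(P_{s_k})(\cos^2\delta_k-\gamma_k)>0 .$$

Put $\eta_k=1/P_{a_k}$. For $\xi>0$, define $H_d(\xi)=(1-\xi)^+$. For $0\le k<d$, define

$$H_k(\xi)=\begin{cases}(1-\gamma_{k+1})(\gamma_{k+1}/\xi)^{\eta_{k+1}},&\xi\le\gamma_{k+1},\\ (1-\xi)^+,&\xi\ge\gamma_{k+1}.\end{cases}$$

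We claim that, for $1\le k\le d$, $s\in S$ and $0<\zeta\le\zeta_k$,

$$g(P_s)\,H_k\big(\zeta(1+s)\big)\le E_k\,(\zeta_k/\zeta)^{\eta_k}. \tag{8}$$

Write $a,b,\eta$ for $a_k,b_k,\eta_k$. The left side is $\zeta^{-\eta}u(s)v(\xi)$, where

$$u(s)=g(P_s)(1+s)^{-\eta},\qquad v(\xi)=\xi^\eta H_k(\xi),\qquad \xi=\zeta(1+s).$$

Since $u'/u=(1/P_s-\eta)/(1+s)$, the function $u$ increases up to $a$ and decreases afterward. Put

$$\xi_a=\zeta_k(1+a)=\frac1{2(1+b)},\qquad \xi_b=\zeta_k(1+b)=\frac{\eta}{1+\eta}.$$

For $k<d$, the ordering of the gaps gives $\eta_{k+1}\le\eta$ and $\gamma_{k+1}\le\xi_a$. So for every $k$, the function $v$ is nondecreasing up to $\xi_b$ and nonincreasing afterward.

If $s\le a$, then $\xi\le\xi_a$, and $u(s)v(\xi)\le u(a)v(\xi_a)$. If $s\ge b$, then $u(s)v(\xi)\le u(b)v(\xi_b)$. For both $j=a$ and $j=b$,

$$u(j)v(\xi_j)=\zeta_k^\eta\big(g(P_j)-\zeta_kP_j\big)=\zeta_k^\eta E_k .$$

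This proves (8).

**Step 3: A strategy for II against the menu $S$.** Say that a range of II *holds I to $F$* if it concedes $F$ to the good hand and $0$ to air. Put $K_d=1$ and $K_{k-1}=K_kE_k/(1-\gamma_k)$. We prove two statements for $k=d,\dots,1$ and all $0<y\le1$, where $y$ now denotes the fraction of nuts.

- (i) Just after I's $k$th turn, $\nu_y$ holds him to $K_kH_k(A_ky)$.
- (ii) At his $k$th turn, if $A_{k-1}y\le\gamma_k$, then $\nu_y$ holds him to $K_{k-1}H_{k-1}(A_{k-1}y)$.

For $k=d$, statement (i) is the showdown payoff $1-y$.

To deduce (ii) from (i), let II answer a size $s$ with the top fraction $1/(1+s)$ of her range. This is a multiple of $\nu_{y(1+s)}$. Put $\zeta=A_ky$, so that $\zeta\le\zeta_k$. By (e), or directly if $s=0$, and then by (8), she holds him to

$$g(P_s)K_kH_k\big(\zeta(1+s)\big)\le K_kE_k(\zeta_k/\zeta)^{\eta_k}=K_{k-1}H_{k-1}(A_{k-1}y).$$

It remains to deduce (i) for $k-1$ from (ii) for $k$, when $k\ge2$. Put $\xi=A_{k-1}y$.

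If $\xi\le\gamma_k$, she passes through her block and uses (ii).

If $\xi=1$, she bets at every remaining turn by rule (d), each time keeping the top part active. She calls each bet $s$ with $1/(1+s)$ times her active range, which preserves its composition. Her bets together multiply the fraction of nuts in the active range by $A_{k-1}$. Only nuts are active at showdown, so she holds him to $0$. By (b), the same is true for $\xi>1$.

If $\gamma_k<\xi<1$, then $\nu_y$ is a convex combination of the ranges with $\xi=\gamma_k$ and $\xi=1$. Since $H_{k-1}$ is affine on this interval, rule (a) completes the induction.

At the start of the game $A_0z=\gamma_1$. Statement (ii) for $k=1$ gives

$$W(G[S])\le mK_0(1-\gamma_1)=(1-\gamma_1)\prod_k\frac{\cos^2\delta_k-\gamma_k}{1-\gamma_k}.$$

Subtracting this from the guarantee in Step 1 proves (7). $\square$

### C.2 Proof of Theorem 6.1, Part 3

Fix $d$, and let implied constants depend on it. Let $S$ have $n\ge d$ sizes. We may assume $R_d(S)\le d\pi^2/(16n^2)$, since otherwise the lower bound already holds. Then $\sin^2\Delta(S)=R_1(S)\le R_d(S)$ shows that $\Delta=\Delta(S)$ is $O(1/n)$.

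Group the bounded gaps into $\lfloor n/d\rfloor$ runs of $d$ consecutive gaps. At most $d$ gaps are left out, including the unbounded one. Some run therefore satisfies

$$\sum_k\delta_k\ge\frac dn\Big(\frac\pi4-d\Delta\Big).$$

Each $\gamma_k$ lies between the values of $\frac1{2(1+s)}=\frac{1-\sin2\theta(s)}2$ at the ends of its gap. Within the run, this gives $\gamma_k\le\frac12$ and $|\gamma_k-\gamma_1|\le d\Delta$. By (7) and the Cauchy–Schwarz inequality,

$$R_d(S)\ge\big(1-O(1/n)\big)\sum_k\delta_k^2\ge\big(1-O(1/n)\big)\frac{d\pi^2}{16n^2}.\qquad\square$$

## Appendix D. Proof of Proposition 7.1

The case $S=\{0\}$ is immediate. Let $S=\{0=s_0<\dots<s_n\}$. Put $q_k=1/(1+s_k)$, $p_k=1-q_k$ and $q_{n+1}=0$, and define

$$h(w)=\max_k\,(p_k-ws_k),\qquad K=\int_0^\infty h(w)\,dw .$$

The index $k\ge1$ attains the maximum on $[q_kq_{k+1},\,q_{k-1}q_k]$, and $h=0$ beyond $q_1$. Let $p(w)=h(w)-wh'(w)$ be the maximizing $p_k$. Integration by parts and telescoping give

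$$2K=\int_0^\infty p(w)\,dw=\sum_{k=0}^n(q_k-q_{k+1})q_kq_{k+1}=\frac13\sum_{k=0}^n\big(q_k^3-q_{k+1}^3-(q_k-q_{k+1})^3\big)=\frac{1-\Sigma}3 .$$

Put $\alpha=1/(1+K)$, and let II call $s_k$ when her hand exceeds $1-\alpha q_k$. Compared with checking, the hand $1-u$ gains

$$\max\big(u-\alpha,\ \alpha p_k-2us_k\big)$$

by betting $s_k$. A best response therefore uses the size that attains $h(2u/\alpha)$ when $u<\alpha$, and bluffs with any positive size when $u>\alpha$.

Assign $p_k$ bluffs to each value bet of size $s_k$. This takes a mass $\frac\alpha2\int p=\alpha K=1-\alpha$, which is exactly the mass available. The hand $1-\alpha q_k$ beats all these bluffs and none of the value bets of size $s_k$. It is indifferent between calling and folding, because $p_k(1+s_k)=s_k$. The payoff of calling is nondecreasing in her hand, so her thresholds are also a best response. The resulting equilibrium has

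$$V=\frac{(1-\alpha)^2}2+\frac{\alpha^2K}2=\frac{K}{2(1+K)}=\frac{1-\Sigma}{14-2\Sigma}.$$

For an infinite menu, use the finite approximations of Appendix A.2. They have the same gaps of width greater than $\varepsilon$ as $S$, and all narrower gaps together contribute $O(\varepsilon^2)$ to $\Sigma$. Letting $\varepsilon\to0$ completes the proof. $\square$
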